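# Completing the classification of uniform k-partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform k-partition problem asks for a rearrangement of each row of an $m\times k$ matrix that optimizes a measure of uniformity of the columns. Dell'Olmo, Hansen, Pallottino and Storchi classified 31 of 32 such problems. They left open the minimization of the difference between the largest and the smallest column range. We prove that this problem is strongly NP-hard for every fixed $m\ge3$, even if one only asks whether the optimum is zero. It is polynomial for $m=2$ and solvable in $n^{O(k)}$ time, where $n=mk$. When $m$ is part of the input, it is W[1]-hard with parameter $k$, and under the Exponential Time Hypothesis the exponent cannot be lowered to $o(k/\log k)$. We also maximize the smallest column range in $O(n+k\log k)$ time, which for $m\ge2$ is optimal for algebraic computation trees. With the earlier results, each of the 32 problems is thus either solvable in $O(n\log n)$ time or strongly NP-hard on three rows.

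**Key words:** Partition, matrix permutation, range, NP-completeness, parameterized complexity.

## 1 Introduction

Let $W$ be a real matrix with $m$ rows, $k$ columns and $n=mk$ entries. A *k-partition* of $W$ is obtained by permuting the entries inside each row, so that each column receives one entry from every row. Each column is scored by its minimum, maximum, range or sum. One of the same four functions combines the $k$ scores, and the result is minimized or maximized. This gives 32 problems.

The family was introduced by Dell'Olmo, Hansen, Pallottino and Storchi [4]; the problem numbers and bounds quoted here are those of their technical report. They solve 27 problems in $O(n\log n)$ time or better, and prove that three problems on column sums are strongly NP-hard for $m=3$. The other two concern column ranges:

- $P24$, maximizing the smallest range. It is solved in [4, Theorem 3] for $m>3$, in $O(k^{2.5}\log k)$ time after a linear-time selection of entries.
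- $P32$, minimizing the largest range minus the smallest. Its complexity is the open problem of [4].

To our knowledge $P32$ has not been classified since. Related work treats sums under matrix permutation [3], range objectives for clustering without the one-per-row constraint [8], and the balanced assignment problem [10], which contains the two-row case of $P32$.

Our main result is that $P32$ is strongly NP-hard for every fixed $m\ge3$ and, unless P = NP, has no polynomial approximation algorithm with any finite ratio. The three hard problems of [4] are NP-hard even for $k=2$, whereas $P32$ is polynomial for every fixed $k$. We show that, under the Exponential Time Hypothesis (ETH), the degree of this polynomial must grow almost linearly with $k$. We also solve $P24$ in $O(n+k\log k)$ time for every $m\ge2$.

Section 2 fixes the notation and gives the completed tables. Section 3 contains the algorithms and Section 4 the hardness proofs. Section 5 interprets the results in scheduling, and Section 6 concludes.

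## 2 Notation and problem definition

Entries in different positions are regarded as different objects, even when their values agree. We assume $m\ge2$, since otherwise all ranges are zero. For column $j$ of a k-partition, let $l_j$ and $u_j$ be its minimum and maximum. We call them its *extremes*, $[l_j,u_j]$ its *interval*, and $\delta_j=u_j-l_j$ its *range*. Its sum is $\sigma_j$.

As in [4], the symbols $L,U,\Delta,\Sigma$ denote the minimum, maximum, range and sum of the $k$ column scores. Our two problems are:

- $P24$: $max(\delta,L)$, that is, maximize $\min_j\delta_j$;
- $P32$: $min(\delta,\Delta)$, that is, minimize $\max_j\delta_j-\min_j\delta_j$.

In Tables 1 and 2 the bold entries are proved here, and the others are from [4].

Table 1: maximization

| max | $L$ | $U$ | $\Delta$ | $\Sigma$ |
|---|---|---|---|---|
| $l$ | n | n | n | n log k |
| $u$ | n | n | n | n |
| $\delta$ | **n + k log k** | n | n log n | n |
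| $\sigma$ | NP-hard | n | n | n |

Table 2: minimization

| min | $L$ | $U$ | $\Delta$ | $\Sigma$ |
|---|---|---|---|---|
| $l$ | n | n | n | n |
| $u$ | n | n | n | n log k |
| $\delta$ | n log n | n log k | **NP-hard** | n log k |
| $\sigma$ | n | NP-hard | NP-hard | n |

## 3 The polynomial cases

### 3.1 Maximizing the smallest range

We keep the plan of [4]: retain only the smallest and the largest entries, and search for the optimum by solving matching problems. The new points are that the two retained sets may overlap, which covers $m\le3$, and that each matching problem can be solved in linear time.

#### 3.1.1 Reduction to a matching problem

Order the entries by value, breaking ties in a fixed way. Let $GD$ consist of the first $2k$ entries and $RF$ of the last $2k$. The bipartite graph $G(\lambda)$ has disjoint copies of $GD$ and $RF$ as its sides. It joins $x\in GD$ to $y\in RF$ when they come from different rows and $y-x\ge\lambda$.

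**Lemma 1:** There is a k-partition with all ranges at least $\lambda$ if and only if $G(\lambda)$ has a matching with $k$ edges. Given such a matching and the sorted sets $GD$ and $RF$, the k-partition can be built in $O(n)$ time.

**Proof:** Given the k-partition, choose in each column two different entries $x,y$ attaining its minimum and maximum. Suppose that some pair $(x,y)$ has $x\notin GD$. At most $k-1$ members of $GD$ are first members of pairs, and at most $k$ lie in the row of $y$. Hence some member of $GD$ can replace $x$, and the difference does not decrease. Repeating this, and treating second members symmetrically, gives the matching.

Conversely, take a matching with $k$ edges, in which row $i$ supplies $a_i$ first members and $b_i$ second members. No edge uses a row twice, so $a_i+b_i\le k$. Replace these first members, in order, by the first $a_i$ entries of row $i$, and the second members by its last $b_i$ entries. The replacements lie in $GD$ and $RF$ respectively, and no difference decreases. Since $a_i+b_i\le k$, the $2k$ entries are now all different. Give each pair its own column and fill the empty positions of each row arbitrarily. □

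#### 3.1.2 Finding the matching

Call the numbers $x+\lambda$, $x\in GD$, *openers*, and the numbers $y\in RF$ *closers*. Merge them into one sorted sequence, with openers first in case of ties. The *color* of an element is its row. An opener and a closer are adjacent exactly when the opener comes first and their colors differ. An unmatched opener is *free*.

**Procedure Match.** Scan the sequence. At a closer $y$ of color $c$, apply the first rule that is possible.

1. Choose a color other than $c$ that has a free opener before $y$. Match $y$ to the last free opener of that color before $y$.
2. Find an *eligible* pair: a matched pair $(x,z)$ such that neither member has color $c$ and some free opener precedes $z$. Let $f$ be the last free opener before $z$. Replace $(x,z)$ by $(f,z)$ and $(x,y)$.
3. Leave $y$ unmatched.

When rule 1 fails, all free openers before $y$ have color $c$. Thus both pairs created by rule 2 are edges.

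**Lemma 2:** Procedure Match finds a maximum matching of $G(\lambda)$. If $GD$ and $RF$ are sorted, it can be run in $O(k)$ time.

**Proof:** The procedure maintains the following property:

(I) No free opener of the color of $x$ lies between the members of a matched pair $(x,z)$.

Each pair satisfies (I) when it is created, and a matched opener never becomes free.

We show by induction that the matching is maximum for the closers scanned so far. A new closer raises the maximum by at most one. So it suffices to show that, when rule 3 is applied, no augmenting path starts at $y$. This is clear if no free opener precedes $y$. Otherwise let $f$ be the first free opener, which has color $c$. Let $X$ be the set of openers before $y$ that either precede $f$ or have a color other than $c$. All members of $X$ are matched, and $X$ contains all neighbors of $y$.

Let $x\in X$ be matched to $z$, and suppose that $z$ has a neighbor outside $X$. That neighbor has color $c$ and does not precede $f$. Hence $f$ precedes $z$, and $z$ does not have color $c$. If $x$ does not have color $c$, then $(x,z)$ is eligible. If it does, then $f$ lies between $x$ and $z$, contrary to (I). Both cases are impossible. Thus all openers on alternating paths from $y$ belong to $X$, and none is free.

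For the running time, keep the scanned free openers of each color in a doubly linked list, and keep a list of the colors whose lists are nonempty. Rule 1 then takes constant time.

For rule 2, use a stack and a second pointer that only moves forward. Each time rule 2 is attempted, the pointer resumes its advance towards $y$ and pushes every opener it passes. At a matched closer $z$ whose pair avoids color $c$, pop the stack while its top is matched. If the stack is still nonempty, its top is the last free opener before $z$; make the exchange and stop just after $z$. If the pointer reaches $y$ without an exchange, apply rule 3. The total cost is $O(k)$.

It remains to check that no eligible pair is missed. Suppose that a closer $z$ passed in an earlier attempt now belongs to an eligible pair, with a free opener $f$ before $z$. Then $f$ was free during that attempt and all later ones, so all these attempts were made for closers of the color of $f$, namely $c$. Just after the pointer passed it, $z$ was either unmatched or in a pair containing color $c$. A scanned unmatched closer stays unmatched, and attempts for color $c$ do not change pairs containing $c$. This contradicts eligibility. □

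**Theorem 1:** For every $m\ge2$, problem $P24$ can be solved in $O(n+k\log k)$ time. Every algebraic computation tree that computes its optimal value has depth $\Omega(n+k\log k)$.

**Proof:** Find $GD$ and $RF$ by linear-time selection [2] and sort them. By Lemma 1, the optimum is the largest of the $4k^2$ differences $\lambda=y-x$, with $x\in GD$ and $y\in RF$, for which $G(\lambda)$ has a matching with $k$ edges. These differences form an implicit $2k\times2k$ matrix with sorted rows and columns. An element of any given rank in such a matrix can be found in $O(k)$ time [6]. Binary search on the rank, with Lemma 2 as the test, takes $O(k\log k)$ time.

For the lower bound, let $b\in[1,k]^k$. Take $1,\dots,k$ as row 1 and $k+b_1,\dots,k+b_k$ as row 2, and let all other entries equal $k$. The vector $b$ is a permutation of $1,\dots,k$ exactly when the optimum is at least $k$ and $\sum_j b_j=k(k+1)/2$. By Ben-Or's theorem [1], deciding membership in a subset of $\mathbb R^k$ with $k!$ connected components requires depth $\Omega(\log k!-k)=\Omega(k\log k)$.

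Finally, a 0–1 matrix with $k-1$ ones has optimum 0, and changing any zero to a one makes the optimum 1. Hence at least $n-k+1>n/2$ entries must be read. □

### 3.2 Equalizing the ranges with two rows or few columns

**Proposition 1:** Problem $P32$ can be solved in $O(k^4)$ time if $m=2$, and in $n^{O(k)}$ time in general.

**Proof:** For $m=2$, a k-partition is a perfect matching between the rows, with edge costs $|w_{1j}-w_{2j'}|$. Minimizing the largest cost minus the smallest is the balanced assignment problem, solved in $O(k^4)$ time by Martello, Pulleyblank, Toth and de Werra [10].

In general, enumerate the at most $n^{2k}$ ways to name $2k$ different entries as the minima and maxima of the columns, the two in each column coming from different rows. A choice extends to a k-partition exactly when, in each row, the unnamed entries can be assigned to the empty positions so that each lies in the interval of its column. These are $m$ independent bipartite matching problems. □

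## 4 Hardness results

We use two decision problems on integer matrices.

**Problem ER (equal ranges).** Does $W$ have a k-partition in which all ranges are equal?

**Problem PR (prescribed range).** Given also a positive integer $D$, can the entries of each row be permuted so that all ranges equal $D$?

Problem ER asks whether the optimum of $P32$ is zero. It is the case $H=0$ of Problem D4 in [4]. One extra column reduces PR to ER.

**Lemma 3:** Let $V$ have $m\ge2$ rows, at least two columns, and integer entries in $[0,M]$, and let $1\le D\le M$ be integers. Form $W$ by multiplying $V$ by 3 and appending one new entry to each row: $6M+1$ in row 1, $6M+1+3D$ in row 2, and, in every other row, an integer between these two that is congruent to 2 modulo 3. Then $W$ is a yes-instance of ER if and only if $(V,D)$ is a yes-instance of PR.

**Proof:** A solution of PR gives a solution of ER by putting all new entries in one column.

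Conversely, take a solution of ER. Call a column *mixed* if it has both old and new entries. Mixed columns have range greater than $3M$, and other columns have range at most $3M$. So either all columns are mixed or none is.

The range of a mixed column is congruent to its maximum modulo 3. If all columns were mixed, the column containing $6M+1+3D$ would force every column maximum to be congruent to 1. But there are at least three columns and only two such entries. Hence the new entries form one column, and the common range is $3D$. The other columns solve PR. □

If $D\ge m-2$, the new entries can be chosen distinct.

### 4.1 A fixed number of rows

The reduction represents each set of an exact cover instance by an arithmetic progression with difference $D$. Consecutive terms will be paired in one of two ways, much as in the truth-setting components of the classical reduction to three-dimensional matching [7]. The rows in which we place the terms record which elements belong to the set.

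**Theorem 2:** For every fixed $m\ge3$, Problem ER is NP-complete, even if the entries are distinct positive integers not exceeding $13n$. In particular, $P32$ is strongly NP-hard for every fixed $m\ge3$.

**Proof:** Membership in NP is clear. We reduce from the following NP-complete problem [7].

*Problem Exact Cover by 3-Sets*

*Instance:* Three-element subsets $S_1,\dots,S_N$ of $\{1,\dots,T\}$, where $T=3q$.

*Question:* Do some $q$ of these sets cover $\{1,\dots,T\}$?

Let $d_t$ be the number of sets containing $t$. An exact cover has one set containing $t$ and $q-1$ sets avoiding it. We may therefore assume $1\le d_t\le N-q+1$ for all $t$.

*Construction.* Put $D=mN$ and write

$$\langle h,b,j\rangle=hD+bN+j\qquad(h\ge0,\ \ 0\le b<m,\ \ 1\le j\le N).$$

We call $h$ the *level*. These numbers are ordered lexicographically by $(h,b,j)$. Two of them differ by $D$ exactly when they have the same $b$, the same $j$ and consecutive levels. For $1\le t\le T$ and $1\le j\le N$, define

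$$e_j=\begin{cases}2T&j\le q,\\0&j>q,\end{cases}\qquad g_{tj}=\begin{cases}2t-2&j\le q,\\2t-1&j>q.\end{cases}$$

The matrix $V$ has four kinds of entries.

- *End pairs.* For each $j$, put $\langle e_j,0,j\rangle$ in row 2 and $\langle e_j+1,0,j\rangle$ in row 3.
- *Chains.* Chain $s$, for $1\le s\le N$, consists of $\langle h,1,s\rangle$, $0\le h\le2T$. The entries of even level go in row 1. The *pivot* $\langle2t-1,1,s\rangle$ goes in row 2 if $t\in S_s$, and in row 3 otherwise.
- *Fillers.* For each $t$ and $j$, put $\langle g_{tj},2,j\rangle$ in row 3 if $q\le j\le q+d_t-1$, and in row 2 otherwise.
- *Padding.* Each row $i\ge4$ contains $\langle g_{tj},i-1,j\rangle$ for all $t,j$, and $\langle e_j,i-1,j\rangle$ for all $j$.

For each $t$, row 2 receives $d_t$ pivots and $N-d_t$ fillers, while row 3 receives $N-d_t$ pivots and $d_t$ fillers. Thus every row has $\kappa=N(T+1)$ entries. All entries are distinct and at most $M=(2T+2)D=2m\kappa$.

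*Columns of range $D$.* The extremes of such a column lie in different rows and differ by $D$. They cannot be fillers, because fillers with the same $j$ have levels of the same parity. They cannot be padding entries, because padding entries with the same $b$ lie in the same row. Only two kinds of columns are possible:

- an *end column* $E_j$, whose extremes are the $j$-th end pair;
- a *chain column* $C(s,t)$, whose extremes are the pivot $\langle2t-1,1,s\rangle$ and either $\langle2t-2,1,s\rangle$ or $\langle2t,1,s\rangle$. We call it *left* in the first case and *right* in the second.

The lexicographic order gives two facts.

(A) An entry with $b\ge1$ lies in the interval of $E_j$ exactly when its level is $e_j$.

(B) An entry with $b\ge2$ lies in the interval of a left column $C(s,t)$ exactly when its level is $2t-2$, and in that of a right column $C(s,t)$ exactly when its level is $2t-1$.

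*From a cover to a solution of PR.* Let $J$ index an exact cover. Form all end columns and all chain columns, making $C(s,t)$ left if $s\in J$ and right otherwise. Each chain has one unused entry, which is in row 1. Its level is $2T$ for the $q$ chains in $J$ and 0 for the other $N-q$. By (A), these entries can be assigned to the end columns.

Fix $t$. Exactly one of the $q$ left columns $C(s,t)$ has $t\in S_s$. That column needs an entry of row 3, and the other $q-1$ need an entry of row 2. The fillers of level $2t-2$ supply exactly these. Among the $N-q$ right columns, $d_t-1$ need an entry of row 3 and the rest need one of row 2. The fillers of level $2t-1$ supply exactly these.

Finally, put $\langle g_{tj},i-1,j\rangle$ in the column of the filler $\langle g_{tj},2,j\rangle$, and put $\langle e_j,i-1,j\rangle$ in $E_j$. By (A) and (B), all ranges equal $D$.

*From a solution of PR to a cover.* There are $\kappa=N+NT$ columns, $N$ end pairs and $NT$ pivots. Hence every $E_j$ and every $C(s,t)$ occurs exactly once.

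The columns $C(s,1),\dots,C(s,T)$ use as extremes $T$ of the $T+1$ row-1 entries of chain $s$. Every chain column already has a row-1 extreme, so the spare entry of chain $s$ lies in an end column. By (A), exactly $q$ of the $N$ spare entries have level $2T$, and the others have level 0. Let $J$ index the chains whose spare entry has level $2T$.

If $s\notin J$, the level-0 entry of chain $s$ is spare, so $C(s,1)$ is right. This uses the level-2 entry, so $C(s,2)$ is right, and so on. Therefore a left column $C(s,t)$ must have $s\in J$.

Now fix $t$ and consider the filler $\langle2t-2,2,q\rangle$, which is in row 3. Its column has no row-3 extreme, so it is a chain column $C(s,t')$ with its pivot in row 2. This means $t'\in S_s$. By (B), $t'=t$ and the column is left, so $s\in J$. Thus the $q$ sets indexed by $J$ cover every $t$.

Apply Lemma 3 with distinct new entries. Since $T\ge3$, we have $D\le m\kappa/4$, and the largest entry is $6M+1+3D\le13m(\kappa+1)=13n$. □

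**Corollary 1:** Unless P = NP, for no fixed $m\ge3$ does $P32$ have a polynomial approximation algorithm with a finite ratio, even one depending on the instance.

**Proof:** Such an algorithm returns the value zero exactly when the optimum is zero. □

### 4.2 The number of columns as a parameter

We now let $m$ grow and keep $k$ small. The choice of the row that supplies an extreme of one column will impose bounds on the extremes of other columns. We first describe these choices abstractly.

Fix integers $\kappa\ge2$ and $B\ge1$. An *option system* gives each index $j\in\{1,\dots,\kappa\}$ a list of lower options and a list of upper options. All numbers in an option are integers in $[-B,B]$.

- A *lower option* of $j$ has a value $a$ and bounds $\beta_h$, $h\ne j$, with $\beta_h=-B$ for $h>j$. A vector $x$ satisfies it if $x_j=a$ and $x_h\ge\beta_h$ for all $h\ne j$.
- An *upper option* of $j$ has a value $a$ and bounds $\gamma_h$, $h\ne j$, with $\gamma_h=B$ for $h<j$. A vector $x$ satisfies it if $x_j=a$ and $x_h\le\gamma_h$ for all $h\ne j$.

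We require that index 1 have exactly one lower option and index $\kappa$ exactly one upper option. A *solution* is a vector satisfying at least one lower and one upper option of every index.

**Lemma 4:** An option system can be transformed in polynomial time into an instance of PR with $\kappa$ columns and positive entries of size $O(\kappa B)$, which is a yes-instance if and only if the system has a solution.

**Proof:** Put $c_h=h(6B+3)$ and $D=c_\kappa$. Create the following rows.

- For each lower option of $j$: the *marker* $c_j+3a$ and the entries $D+c_h+3\beta_h-1$, $h\ne j$.
- For each upper option of $j$: the *marker* $D+c_j+3a$ and the entries $c_h+3\gamma_h+1$, $h\ne j$.
- Two *frame rows*, with entries $c_h+3B+1$ and $D+c_h-3B-1$ respectively, $1\le h\le\kappa$.

In each row, "entry $h$" means the non-marker entry with index $h$. Let the *zone* $Z_h$ consist of the integers within distance $3B+1$ of $c_h$. The zones $Z_1,\dots,Z_{2\kappa}$ are disjoint, occur in this order and contain all entries. Also $Z_{\kappa+h}=Z_h+D$.

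Suppose that all ranges equal $D$. The extremes of a column lie in $Z_j$ and $Z_{\kappa+j}$ for some $j\le\kappa$, which we call its *type*. They are congruent modulo 3. Entries in the first $\kappa$ zones are congruent to 0 or 1, and those in the last $\kappa$ zones to 0 or 2. Only markers are congruent to 0, so both extremes are markers.

For $h\le\kappa$, an entry in $Z_h$ needs a column of type at most $h$, and an entry in $Z_{\kappa+h}$ needs one of type at least $h$. The first frame row therefore forces at least $h$ columns of type at most $h$. The second forces at least $\kappa-h$ columns of type greater than $h$. So each type occurs once. Numbering the columns by type, column $j$ has interval

$$[\,c_j+3x_j,\ D+c_j+3x_j\,]\tag{1}$$

for an integer $x_j\in[-B,B]$.

The minimum of column $j$ is the marker of a lower option of $j$ with value $x_j$. The other entries of that row are assigned bijectively to the columns other than $j$, with entry $h$ in a column of number at least $h$. Such a bijection is the identity. Hence $3\beta_h-1\le3x_h$, so $\beta_h\le x_h$, and the option is satisfied.

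Likewise, the maximum of column $j$ is the marker of an upper option of $j$ with value $x_j$. Entry $h$ of that row lies in a column of number at most $h$, and hence in column $h$. This gives $3\gamma_h+1\ge3x_h$, so $\gamma_h\ge x_h$. Thus $x$ is a solution.

Conversely, given a solution $x$, select one satisfied lower option and one satisfied upper option of every index. In each selected row, put the marker of index $j$ in column $j$ and entry $h$ in column $h$. In the frame rows, put entry $h$ in column $h$. Column $j$ now has interval (1), and it remains to fit the unselected rows inside these intervals.

- An unselected lower option has $j>1$. Put its marker in column 1, entry $h<j$ in column $h+1$, and entry $h>j$ in column $h$. The first two placements fit by the order of the zones, and the last because $\beta_h=-B$.
- An unselected upper option has $j<\kappa$. Put its marker in column $\kappa$, entry $h>j$ in column $h-1$, and entry $h<j$ in column $h$. These fit by the order of the zones and because $\gamma_h=B$ for $h<j$. □

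**Theorem 3:** When $m$ is part of the input, ER is W[1]-hard with parameter $k$. Unless ETH fails, it cannot be solved in $f(k)\,n^{o(k/\log k)}$ time for any computable function $f$. The same statements hold for $P32$.

**Proof:** We reduce from binary constraint satisfaction.

*Problem 2-CSP*

*Instance:* A graph with $p$ vertices, $r\ge1$ edges and no isolated vertex, and a relation $Q_{uv}\subseteq\{1,\dots,B\}^2$ for each edge $uv$.

*Question:* Are there values $a_v\in\{1,\dots,B\}$ with $(a_u,a_v)\in Q_{uv}$ for every edge?

This problem is W[1]-hard with parameter $r$, since it contains Clique [5]. Marx [11] proved that an algorithm with running time $f(r)B^{o(r/\log r)}$, for computable $f$, would refute ETH; see also [9, Theorem 1.4].

We use the standard device of expressing an equality by two opposite inequalities. Build an option system with $\kappa=1+2p+r$ indices in this order: a dummy index; two indices $v^+,v^-$ for each vertex $v$, with $v^+$ first; and one index for each edge. Bounds not mentioned below are $-B$ in lower options and $B$ in upper options.

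- The dummy index has one lower and one upper option, both of value 0.
- For each $a\in\{1,\dots,B\}$, index $v^+$ has a lower option of value $a$, and an upper option of value $a$ with the bound $x_{v^-}\le-a$.
- For each $a\in\{1,\dots,B\}$, index $v^-$ has a lower and an upper option of value $-a$.
- The index of edge $uv$ has one upper option, of value 0. For each $(a,b)\in Q_{uv}$ it has a lower option of value 0 with the bounds
$$x_{u^+}\ge a,\qquad x_{u^-}\ge-a,\qquad x_{v^+}\ge b,\qquad x_{v^-}\ge-b.$$

The order of the indices makes this a valid option system. A satisfying assignment gives a solution with $x_{v^+}=a_v$, $x_{v^-}=-a_v$ and all other coordinates zero.

Conversely, every solution has $x_{v^-}\le-x_{v^+}$ for all $v$. If it satisfies the lower option of edge $uv$ given by $(a,b)$, then

$$a\le x_{u^+}\le-x_{u^-}\le a.$$

So $x_{u^+}=a$, and likewise $x_{v^+}=b$. Hence $a_v=x_{v^+}$ satisfies every relation.

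Lemmas 4 and 3 now give an equivalent instance of ER with $k=\kappa+1\le5r+2$ columns and $O(rB^2)$ rows. Both claims follow. □

## 5 Applications

In the lot scheduling model of [4], each of $m$ facilities processes its $k$ lots on $k$ days, one per day, and all facilities start together. The range of a column is then the time between the first and the last completion of that day.

A planner may want this period to have the same length every day, for example because an unloading crew must be present throughout it. Theorem 2 shows that deciding whether this is possible is strongly NP-complete with three facilities. Proposition 1 handles two facilities or a fixed number of days. If the aim is instead to make the shortest of these periods as long as possible, Theorem 1 gives an optimal schedule in $O(n+k\log k)$ time.

## 6 Conclusions

Together with [4], our results classify all 32 uniform k-partition problems: 28 are solvable in $O(n\log n)$ time, and four are strongly NP-hard already for $m=3$. For $P32$, the boundary between the polynomial and the NP-hard cases lies between two and three rows. For few columns, a logarithmic factor remains between the exponent $O(k)$ of Proposition 1 and the conditional lower bound of Theorem 3.
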